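\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\rim}{\operatorname{rim}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Csp}{C_{\operatorname{sp}}}
\newcommand{\Cid}{C_{\operatorname{id}}}

\begin{document}
\title[Networks of hierarchical matrices]{On the contraction and best approximation of networks of hierarchical matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a matrix network, the entries of several matrices are multiplied along the edges of a graph and summed over some of its vertices. Products and Hadamard products generate only series-parallel graphs. In this article, we extend the arithmetic of hierarchical matrices to every fixed graph, whatever its treewidth. The factors have to share a block-cluster tree with bounded sparsity and idempotency constants. For trees of logarithmic depth and polylogarithmic ranks, an exact representation of the result is computed at almost linear cost. If two indices remain free, the result is again a hierarchical matrix, and its best approximation in the Frobenius norm has almost linear cost as well. For $\HH^2$-matrices of rank $k$, it has rank $\mathcal{O}(k^\gamma)$ and is computed in $\mathcal{O}(k^{3\gamma}+k^{3\beta/2})$ operations per cluster, where $\gamma<\beta$ are the sizes of certain largest minimal edge cuts. The rank exponent is sharp for every graph. Under the strong exponential time hypothesis, the cost exponent has to grow linearly with $\beta$.
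\end{abstract}
\maketitle

\section{Introduction}
Hierarchical matrices, or $\HH$-matrices, were introduced in \cite{Hac99} to make the dense matrices of non-local operators accessible to matrix algebra. The format is closed under sums, products and Hadamard products, up to a moderate growth of the ranks, and these operations have almost linear cost, see \cite{GH03,Hac15}. With nested bases, one arrives at $\HH^2$-matrices, cf.~\cite{Boe10}.

The product has received particular attention. The number of its intermediate truncations was reduced in \cite{Boe17}. D\"olz, Harbrecht and Multerer \cite{DHM18} removed them altogether. They carry exact \texttt{sum}-expressions down the block-cluster tree and truncate once, which gives access to the best approximation of the product. For $\HH^2$-matrices, an adaptive multiplication of linear cost is given in \cite{Boe23}.

Many expressions in several matrices are out of reach of these operations. The smallest example is the bridge
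\begin{equation}\label{eq:bridge}
\mb T(i,j)=\sum_{r,s=1}^N\mb A_1(i,r)\,\mb A_2(i,s)\,\mb A_3(r,s)\,\mb A_4(r,j)\,\mb A_5(s,j).
\end{equation}
Summing over either $r$ or $s$ produces an array with three indices. One may fix $i$ and use $\HH$-matrix products, but doing so for all $i$ costs at least $N^2$ operations. Such \emph{networks} appear when the second moment analysis with $\HH$-matrices from \cite{DHP15} is carried to higher moments or to higher orders of perturbation, and they are the Feynman diagrams of many-body theory. For dense factors, eliminating one index after the other costs $\mathcal{O}(N^{w+1})$ operations, where $w$ is the treewidth of the graph with its free vertices joined to each other. Under the exponential time hypothesis, this exponent cannot be lowered to $o(w/\log w)$, see \cite{Mar10}.

In this article, we show that the treewidth disappears from the exponent of $N$ if the factors are hierarchical. We fix a graph and take as factors $\HH^2$-matrices of rank $k$ on a common block-cluster tree of depth $p$, with bounded sparsity and idempotency constants and with at most $k$ indices per leaf. The relevant graph parameters are the sizes $\gamma<\beta$ of two largest \emph{bonds}, that is, inclusion-minimal edge cuts, see Definition~\ref{def:bond}. We prove the following.
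\begin{enumerate}
\item For any number of free indices, $\mathcal{O}(k^{3\beta/2})$ operations per cluster yield an exact representation of the result. Each entry is then available in $\mathcal{O}((p+1)k^{3\beta/2})$ operations (Theorem~\ref{thm:main}).
\item For two free indices, the result is an $\HH^2$-matrix of rank $\mathcal{O}(k^\gamma)$ on the same tree. It is computed in $\mathcal{O}(k^{3\gamma}+k^{3\beta/2})$ operations per cluster. Its best $\HH$-matrix approximation of any given rank in the Frobenius norm takes another $\mathcal{O}((p+1)Nk^{2\gamma})$ operations (Theorems~\ref{thm:rank} and~\ref{thm:main}).
\item For two free indices, the rank $k^\gamma$ is attained for every graph. Under the strong exponential time hypothesis, an algorithm of almost linear cost in $N$ needs an exponent of $k$ proportional to $\beta$, once $\beta$ exceeds an absolute constant (Theorems~\ref{thm:sharp} and~\ref{thm:seth}).
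\end{enumerate}
The upper bounds hold for $\HH$-matrices with $k(p+1)$ in place of $k$. For the product, we have $\beta=2$ and $\gamma=1$, and we recover the known orders of rank and cost from \cite{GH03,Boe23}. For the bridge, we have $\beta=4$ and $\gamma=3$. We are not aware of an earlier subquadratic algorithm even for this case. The results concern exact arithmetic, and their constants grow rapidly with the graph.

Our method has several predecessors. Upward and downward passes go back to the fast multipole method \cite{GR87}, and tree codes for many-body potentials are studied in \cite{LOG12}. Sorting the terms of a diagram by the scales on which its vertices cluster is classical in renormalization theory, cf.~\cite{GN85}. Dynamic programming over connected sets of clusters is used for graphs of bounded twin-width in \cite{TW3}. Linear time algorithms are known for sum-product queries on sparse structures of bounded expansion \cite{Tor20}, and for products of suitably represented matrices of bounded twin-width over finite fields \cite{TW5}. These results do not cover real matrices with low-rank blocks.

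A plain upward pass over connected sets keeps one open index for every edge which leaves the set, and this number is not bounded in terms of $\beta$. The new ingredient is a decomposition of each scale into biconnected pieces. It leads to alternating upward and downward passes in which the open indices always belong to a bond.

The article is organized as follows. Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:alg} derives the algorithm. The ranks of the result are determined in Section~\ref{sec:rank}. Upper and lower bounds for the cost follow in Section~\ref{sec:cost}. Section~\ref{sec:ex} gives examples from moment analysis, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Hierarchical matrices}
Let $\I$ be an index set with $N$ elements. A \emph{cluster tree} $\T$ of depth $p$ consists of partitions $\T_0=\{\I\},\T_1,\dots,\T_p$ of $\I$, each of which refines the previous one. Thus, all leaves lie on level $p$. Clusters on different levels count as different, and a cluster may have a single child. The parent of $\tau$ is denoted by $\hat\tau$. The number of clusters satisfies $\#\T\le(p+1)N$, and $\#\T=\mathcal{O}(N/k)$ for a balanced tree with leaves of size about $k$.

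We fix a symmetric admissibility condition for which no block $\tau\times\tau$ is admissible. The \emph{block-cluster tree} $\B$ arises from $\I\times\I$ by splitting each inadmissible block above level $p$ into the products of the children of its two clusters. Its admissible leaves form the \emph{farfield} and its other leaves the \emph{nearfield}. Two clusters on the same level are \emph{near}, $\tau\sim\sigma$, if $\tau\times\sigma$ is an inadmissible block of $\B$. Near clusters have near parents. The \emph{distance} of two clusters is their distance in the graph defined by $\sim$.

We use two constants of the tree. The sparsity constant $\Csp$ bounds the number of blocks $\tau\times\sigma\in\B$ for any given $\tau$. It also bounds the number of children of a cluster. The integer $q\ge1$ is such that
\begin{equation}\label{eq:q}
\tau\sim\rho\sim\sigma\text{ on level }\ell+q
\quad\Longrightarrow\quad
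\text{the ancestors of $\tau,\sigma$ on level $\ell$ are near.}
\end{equation}
One may take for $q$ the idempotency constant $\Cid$ of \cite{GH03,DHM18}. This constant bounds, for each leaf of $\B$, the number of its sub-blocks $\tau\times\sigma$ with $\tau\times\rho,\rho\times\sigma\in\B$ for some $\rho$, and a violation of \eqref{eq:q} yields $q+1$ such sub-blocks of one leaf. For the dyadic subdivision of any point set in $\R^d$, where touching boxes are near, we have $\Csp\le6^d$ and $q=1$.

\begin{definition}
A matrix $\mb A\in\R^{\I\times\I}$ belongs to $\HH(\B,k)$ if its farfield blocks have rank at most $k$. They are stored in factorized form. It belongs to $\HH^2(\B,k)$ if there are matrices $\mb U_\tau,\mb U'_\tau\in\R^{\tau\times k}$ and $k\times k$ matrices $\mb E_\tau,\mb E'_\tau,\mb S_{\tau\sigma}$ with
\begin{equation}\label{eq:h2}
\mb U_{\hat\tau}|_\tau=\mb U_\tau\mb E_\tau,\qquad
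\mb U'_{\hat\tau}|_\tau=\mb U'_\tau\mb E'_\tau,\qquad
\mb A|_{\tau\times\sigma}=\mb U_\tau\mb S_{\tau\sigma}(\mb U'_\sigma)^\intercal
\end{equation}
for all clusters below the root and all farfield blocks, respectively. Of the bases $\mb U_\tau,\mb U'_\tau$, only those of the leaves are stored. In both formats, the nearfield blocks are stored as dense matrices.
\end{definition}

Throughout, $k$ is the rank of the input, and we assume that the leaves have at most $k$ elements. The following well-known observation allows us to concentrate on $\HH^2$-matrices.

\begin{lemma}\label{lem:conv}
We have $\HH(\B,k)\subset\HH^2(\B,\Csp k(p+1))$, and the conversion needs no arithmetic.
\end{lemma}
\begin{proof}
Let $\mb U_\tau$ collect the restrictions to $\tau$ of the left factors of all farfield blocks whose row cluster is $\tau$ or an ancestor of $\tau$. Define $\mb U'_\tau$ in the same way from the right factors, and pad with zero columns. Then \eqref{eq:h2} holds with matrices which merely select columns.
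\end{proof}

To treat the nearfield like the farfield, we append a level $p+1$ with one copy of each leaf. On this level, \emph{no} clusters are near, not even a cluster and itself. Its bases are $[\mb I,\mb 0]\in\R^{\tau\times k}$. Its matrices $\mb E_\tau,\mb E'_\tau$ and $\mb S_{\tau\sigma}$ are the leaf bases and the nearfield blocks, padded with zeros. Now \eqref{eq:h2} holds whenever $\tau\not\sim\sigma$ and $\hat\tau\sim\hat\sigma$. It extends to all pairs $\tau\not\sim\sigma$ on a common level if we set
\begin{equation}\label{eq:S}
\mb S_{\tau\sigma}=\mb E_\tau\mb S_{\hat\tau\hat\sigma}(\mb E'_\sigma)^\intercal\qquad\text{for }\hat\tau\not\sim\hat\sigma.
\end{equation}
Let $\mb u_\tau(i),\mb u'_\tau(i)\in\R^k$ be the transposed rows of $\mb U_\tau,\mb U'_\tau$. For $i\in\tau$ and $j\in\sigma\not\sim\tau$, we put $\mb f_\tau(j)=\mb S_{\tau\sigma}\mb u'_\sigma(j)$. Then
\begin{equation}\label{eq:uf}
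\mb A(i,j)=\mb u_\tau(i)^\intercal\mb f_\tau(j),\qquad
\mb u_{\hat\tau}(i)=\mb E_\tau^\intercal\mb u_\tau(i),\qquad
\mb f_\tau(j)=\mb E_\tau\mb f_{\hat\tau}(j)\ \text{ if }\hat\tau\not\sim\hat\sigma.
\end{equation}

\subsection{Networks and bonds}
\begin{definition}
A \emph{network} consists of a connected graph $G=(V,E)$, with parallel edges allowed but without loops, a non-empty set $V_0\subset V$ of \emph{terminals}, a matrix $\mb A_e\in\R^{\I\times\I}$ for each oriented edge $e=uv$, and a weight $\mb w_v\in\R^\I$ for each vertex. For $D\subset V$ and $x\in\I^D$, let
\[
\pi_D(x)=\prod_{v\in D}\mb w_v(x_v)\prod_{e=uv\in E:\ u,v\in D}\mb A_e(x_u,x_v).
\]
The \emph{contraction} of the network is the array
\[
\mb T(z)=\sum_{x\in\I^V:\ x|_{V_0}=z}\pi_V(x),\qquad z\in\I^{V_0}.
\]
\end{definition}

Loops can be absorbed into the weights, and disconnected networks factorize. Reversing an edge means transposing its matrix. A superscript $e$ marks the quantities in \eqref{eq:h2} and \eqref{eq:uf} which belong to $\mb A_e$ in the orientation indicated.

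\begin{definition}\label{def:bond}
Let $G^+$ be the graph on $V^+=V\cup\{o\}$ which arises from $G$ by joining a new vertex $o$ to each terminal. The edges of $G$ are called \emph{real}. For $D\subset V^+$, let $D^c=V^+\setminus D$, let $\partial D$ be the set of edges between $D$ and $D^c$, and let $\rim(D)$ be the set of their ends in $D$. We call $D$ a \emph{shore} and $\partial D$ a \emph{bond} if $D$ and $D^c$ are non-empty and induce connected subgraphs of $G^+$. We set
\[
\beta=\max\big(\{2\}\cup\{\#\partial D: D\text{ is a shore}\}\big).
\]
If there are two terminals, $\gamma$ denotes the largest number of real edges in the bond of a shore $D\subset V$ which contains exactly one terminal.
\end{definition}

Hence, $\gamma$ is the size of a largest cut of $G$ which separates the terminals and has two connected sides, and $1\le\gamma<\beta$. From now on, $C$ denotes a generic constant which depends only on $G$, $\Csp$ and $q$.

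\section{The contraction of networks}\label{sec:alg}
Let $\mb A_e\in\HH^2(\B,k)$ for all $e\in E$. As in \cite{DHM18}, all intermediate quantities will be exact.

\subsection{States and their expansions}
Let $D\subset V^+$ and $x\in\I^D$. An edge $uv$ of $G^+$ inside $D$ is \emph{$\ell$-near} if the clusters of $x_u$ and $x_v$ on level $\ell$ are near, and \emph{$\ell$-far} otherwise. The connected components of $D$ with respect to the $\ell$-near edges are the \emph{$\ell$-components} of $x$. They are refined as $\ell$ increases, and they are single vertices for $\ell=p+1$.

\begin{definition}
For a shore $D$ and a map $t\colon\rim(D)\to\T_\ell$, let
\begin{itemize}
\item $\Omega(D,t)$ be the set of all $x\in\I^D$ such that $x_u\in t(u)$ on $\rim(D)$ and $\rim(D)$ lies in a single $\ell$-component of $x$,
\item $\Theta(D,t)$ be the set of all $y\in\I^{D^c}$ such that, for each $uv\in\partial D$ with $u\in D$, the cluster of $y_v$ on level $\ell$ is not near $t(u)$.
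\end{itemize}
We call $(D,t)$ a \emph{state} on level $\ell$ if $\Omega(D,t)\ne\emptyset$.
\end{definition}

The clusters of a state on a level $\ell\le p$ have mutual distances of at most $\#V$. On level $p+1$, the rim is a single vertex. Hence, each cluster occurs in at most $C$ states.

We fix $z\in\I^{V_0}$ and, for each terminal $a$, set all entries of $\mb w_a$ except the one at $z_a$ to zero. For a state $(D,t)$, we orient the edges of $\partial D$ away from $D$ and define the \emph{inner} and \emph{outer expansions}
\begin{align*}
\mb M(D,t)&=\sum_{x\in\Omega(D,t)}\pi_D(x)\bigotimes_{e=uv\in\partial D\cap E}\mb u^e_{t(u)}(x_u)&&\text{if }D\subset V,\\
\mb L(D,t)&=\sum_{y\in\Theta(D,t)}\pi_{D^c}(y)\bigotimes_{e=uv\in\partial D}\mb f^e_{t(u)}(y_v)&&\text{if }D^c\subset V\setminus V_0.
\end{align*}
Both have one index of size $k$ for each real edge of the bond. Only the inner expansions of shores with a terminal depend on $z$. Every terminal $a$ of a shore $D\subset V$ lies in its rim, so $\mb M(D,t)$ vanishes unless $z_a\in t(a)$.

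On level $0$, all edges are near. There, the outer expansions are zero, and
\begin{equation}\label{eq:root}
\mb T(z)=\mb M(V,t)\qquad\text{for }t\equiv\I.
\end{equation}

On level $p+1$, let $D\subset V$, $\rim(D)=\{v\}$ and $t(v)=\tau$. Each connected component $P$ of $D\setminus\{v\}$ is a shore without terminals whose only neighbour is $v$. Thus, $(P^c,t)$ is a state with $\Theta(P^c,t)=\I^P$. With all edges oriented away from $v$, the first identity in \eqref{eq:uf} gives
\begin{equation}\label{eq:leaf}
\mb M(D,t)=\sum_{i\in\tau}\mb w_v(i)\prod_P\Big\langle\mb L(P^c,t),\bigotimes_{e\in\partial P}\mb u^e_\tau(i)\Big\rangle\bigotimes_{e\in\partial D\cap E}\mb u^e_\tau(i).
\end{equation}

\subsection{Junctions}
The passage between two levels is described by the following objects.

\begin{definition}\label{def:junction}
A \emph{junction} on level $\ell\le p$ is a partition of $V^+$ into shores, each declared \emph{inner} or \emph{outer}, together with a map $t$ from the rims of the inner parts to $\T_{\ell+1}$, such that
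\begin{enumerate}
\item[(J1)] there is an inner part, and $(P,t)$ is a state for each inner part $P$,
\item[(J2)] no edge joins two different outer parts,
\item[(J3)] all edges $uv$ between different inner parts satisfy $t(u)\not\sim t(v)$, and those with $\hat t(u)\sim\hat t(v)$ connect all inner parts.
\end{enumerate}
Here, $\hat t(u)$ is the parent of $t(u)$, and maps are tacitly restricted to the rim in question.
\end{definition}

If $x|_P\in\Omega(P,t)$ for all inner parts $P$, then (J3) shows that
\begin{equation}\label{eq:one}
\begin{gathered}
\text{the rims of all inner parts lie in a single $\ell$-component}\\
\text{of the restriction of $x$ to the union of the inner parts.}
\end{gathered}
\end{equation}
By (J2), the neighbours of an outer part $P$ lie in these rims. Therefore, $(P^c,\hat t)$ is a state on level $\ell$. We associate with the parts of a junction $J$ the sets
\[
X_J(P)=\Omega(P,t)\ \text{ for inner }P,\qquad X_J(P)=\Theta(P^c,\hat t)\ \text{ for outer }P.
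\]
By \eqref{eq:one}, each cluster occurs in at most $C$ junctions. These junctions, like the states, are found by inspecting at most $C$ neighbouring clusters.

For the next lemma, we admit an auxiliary index $\infty$. An edge with this index at one of its ends is far on all levels. We say that $x\colon V^+\to\I\cup\{\infty\}$ \emph{realizes} a junction on level $\ell$ if three conditions hold: $x_u\in t(u)$ on the rims of the inner parts, the rim of each inner part $P$ lies in one $(\ell+1)$-component of $x|_P$, and all edges leaving an outer part are $\ell$-far. For $x\in\I^{V^+}$, this means $x\in\prod_PX_J(P)$. Property \eqref{eq:one} holds for every realizing $x$.

\begin{lemma}\label{lem:unique}
Let $x\colon V^+\to\I\cup\{\infty\}$, let $\ell\le p$, and let $W$ be an $\ell$-component on which $x\neq\infty$. Let $e$ be an edge with an end in $W$ whose ends lie in different $(\ell+1)$-components. Then $x$ realizes exactly one junction on level $\ell$ in which the rims of the inner parts lie in $W$ and $e$ joins two different parts. Its outer parts are connected components of $G^+-W$.
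\end{lemma}
\begin{proof}
Contract each $(\ell+1)$-component inside $W$ to a \emph{black} node and each component of $G^+-W$ to a \emph{white} node, and delete the loops. This gives a connected graph $Q$ which contains $e$. No two white nodes are adjacent. Since $W$ is connected and each white node is adjacent to it, no white node is a cut vertex of $Q$.

Recall that a biconnected component of $Q$ is a maximal connected subgraph without a cut vertex of its own. Each edge lies in exactly one of them. After the edges of a biconnected component $Q_0$ are deleted, each connected component of the remaining graph contains exactly one node of $Q_0$.

\emph{Existence.} Let $Q_0$ be the biconnected component containing $e$. We take as parts the components of $Q$ without the edges of $Q_0$, regarded as subsets of $V^+$. They are connected. So are their complements, because $Q_0$ has at least two nodes and no cut vertex.

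A white node of $Q_0$ is not a cut vertex of $Q$ and is thus a part on its own. We declare it outer. The edges which leave it end in $W$ and are $\ell$-far, which also gives (J2).

All other parts are declared inner, and the end of $e$ in $W$ lies in one of them. The rim of an inner part lies in its black node of $Q_0$. Hence, (J1) holds if $t(u)$ is the cluster of $x_u$ on level $\ell+1$, since values $\infty$ outside this node may be replaced by arbitrary indices. Edges between different black nodes are $(\ell+1)$-far. The set $W$ is connected by $\ell$-near edges, meets every inner part and meets no outer part. This proves (J3), and $x$ realizes the junction.

\emph{Uniqueness.} Consider any junction with the properties stated. No $\ell$-near edge leaves an outer part, and $W$ meets the inner parts. An outer part is therefore disjoint from $W$. It is connected and all its neighbours lie in $W$, so it is a white node.

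All edges leaving an inner part $P$ are $(\ell+1)$-far. Hence, a black node which meets $P$ lies in $P$. The same is true for a white node, since it is connected and avoids $\rim(P)\subset W$. Moreover, $\rim(P)$ lies in a single black node.

Thus, each part is a union of nodes of $Q$, and exactly one of them is incident to edges leaving the part. Let $Q_1$ be the subgraph induced by these distinguished nodes. Its edges are the edges between different parts, and $e$ is one of them. It is connected and has no cut vertex, since the complement of each part is connected. Every other node of $Q$ is separated from the rest of $Q_1$ by the distinguished node of its part. Therefore, $Q_1$ is a biconnected component, and $Q_1=Q_0$. The parts are connected, so they are those constructed above. Their types are given by the colours, and $t$ is given by $x$.
\end{proof}

\begin{lemma}\label{lem:partition}
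Let $0\le\ell\le p$.
\begin{enumerate}
\item[(a)] Let $(D,s)$ be a state on level $\ell$. Then $\Omega(D,s)$ is the disjoint union of the sets $\prod_{P\ne D^c}X_J(P)$, where $J$ runs through the junctions on level $\ell$ with outer part $D^c$ and $\hat t=s$ on $\rim(D)$.
\item[(b)] Let $(D,s)$ be a state on level $\ell+1$. Then $\Theta(D,s)$ is the disjoint union of the sets $\prod_{P\ne D}X_J(P)$, where $J$ runs through the junctions on level $\ell$ with inner part $D$ and $t=s$ on $\rim(D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases, we fix an edge $e\in\partial D$.

(a) The products lie in $\Omega(D,s)$ by \eqref{eq:one}. Let $x\in\Omega(D,s)$, extend it by $\infty$ on $D^c$, and let $W$ be the $\ell$-component containing $\rim(D)$. Then $D^c$ is a component of $G^+-W$. If $x$ lies in the product of $J$, then the extension realizes $J$, the rims lie in $W$ by \eqref{eq:one}, and $e$ joins two parts. So $J$ is the junction of Lemma~\ref{lem:unique}.

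Conversely, consider that junction. The end of $e$ in $D^c$ is not in $W$, hence not in the rim of an inner part. It thus lies in an outer part. This part is a component of $G^+-W$ and equals $D^c$. The junction therefore occurs in the union, and its product contains $x$.

(b) The products lie in $\Theta(D,s)$ by (J3) and because $\ell$-far edges are $(\ell+1)$-far. Let $y\in\Theta(D,s)$ and extend it by a fixed element of $\Omega(D,s)$. Let $W'\subset W$ be the components on the levels $\ell+1$ and $\ell$ which contain $\rim(D)$. The edges of $\partial D$ are $(\ell+1)$-far, so $W'\subset D$ and Lemma~\ref{lem:unique} applies. As before, only its junction can have $y$ in its product.

In that junction, let $D'$ be the inner part which contains the end of $e$ in $W'$. Then $\rim(D')\subset W'\subset D'$. Both $D^c$ and $(D')^c$ are connected, avoid $W'$, have all their neighbours in $W'$ and contain the other end of $e$. They are thus the same component of $G^+-W'$. Hence, $D'=D$, the junction occurs in the union, and its product contains $y$.
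\end{proof}

\subsection{The recursion}
Each junction $J$ defines a small tensor network in which all indices have size $k$. An inner part $P$ carries $\mb M(P,t)$, and an outer part $P$ carries $\mb L(P^c,\hat t)$. A real edge $e=uv$ between two inner parts carries the matrix $\mb S^e_{t(u)t(v)}$. A real edge $e=uv$ from an inner to an outer part carries $\mb E^e_{t(u)}$. In both cases, the row index belongs to the part of $u$.

We write $\langle J\rangle_P$ for the contraction of this network with the tensor of the part $P$ left out. It has one open index for each real edge of $\partial P$.

\begin{lemma}\label{lem:rec}
With $J$ running through the junctions from Lemma~\ref{lem:partition}(a) and (b), respectively, we have
\begin{align}
\mb M(D,s)&=\sum_J\langle J\rangle_{D^c}&&\text{for $D\subset V$ on level }\ell,\label{eq:up}\\
\mb L(D,s)&=\sum_J\langle J\rangle_{D}&&\text{for $D^c\subset V\setminus V_0$ on level }\ell+1.\label{eq:down}
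\end{align}
\end{lemma}
\begin{proof}
All expansions on the right are defined. In \eqref{eq:up}, the remaining parts lie in $D$. The terminals in $D$ are adjacent to $o\in D^c$, so they lie in inner parts by (J2). In \eqref{eq:down}, the remaining parts lie in $D^c\subset V\setminus V_0$.

Insert the definitions of these expansions. This gives a sum over the product of the sets $X_J(P)$, and each summand contains the factors $\pi_P$. By \eqref{eq:uf}, an edge $e=uv$ between two remaining parts contributes
\[
\mb u^e_{t(u)}(x_u)^\intercal\,\mb S^e_{t(u)t(v)}\,(\mb u')^e_{t(v)}(x_v)
\qquad\text{or}\qquad
\mb u^e_{t(u)}(x_u)^\intercal\,\mb E^e_{t(u)}\,\mb f^e_{\hat t(u)}(x_v).
\]
Both expressions equal $\mb A_e(x_u,x_v)$.

In \eqref{eq:up}, a real edge to the omitted outer part leaves the vector $(\mb E^e_{t(u)})^\intercal\mb u^e_{t(u)}(x_u)=\mb u^e_{s(u)}(x_u)$. In \eqref{eq:down}, an edge $uv$ from the omitted inner part leaves $\mb S^e_{t(u)t(v)}(\mb u')^e_{t(v)}(x_v)$ or $\mb E^e_{t(u)}\mb f^e_{\hat t(u)}(x_v)$, and both equal $\mb f^e_{s(u)}(x_v)$. The summands are thus those in the definition of the left-hand side. By Lemma~\ref{lem:partition}, each of them occurs once.
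\end{proof}

The two recursions call each other and run in opposite directions through the tree. They are not circular, because they can be ordered by the size of the shore. Indeed, \eqref{eq:leaf} and \eqref{eq:up} express $\mb M(D,\cdot)$ by inner expansions of sets $P\subseteq D$ on the next finer level and by $\mb L(P^c,\cdot)$ with $P\subsetneq D$. Formula \eqref{eq:down} expresses $\mb L(D^c,\cdot)$ by inner expansions of sets $P\subseteq D$ and by $\mb L(P^c,\cdot)$ with $P\subseteq D$ on the next coarser level. This yields Algorithm~\ref{alg}.

\begin{algorithm}[htb]
\caption{Contraction of a network of $\HH^2$-matrices}\label{alg}
\begin{algorithmic}
\Procedure{Setup}{}
\State Compute by \eqref{eq:S} all $\mb S^e_{\tau\sigma}$ for which $\hat\tau,\hat\sigma$ have distance at most $\#V$
\For{all shores $D\subset V\setminus V_0$, by increasing cardinality}
\State Compute $\mb M(D,\cdot)$ on the levels $p+1,\dots,0$ by \eqref{eq:leaf} and \eqref{eq:up}
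\State Compute $\mb L(D^c,\cdot)$ on the levels $1,\dots,p+1$ by \eqref{eq:down}
\EndFor
\EndProcedure
\Function{Entry}{$z$}
\For{$\ell=p+1,\dots,0$}
\For{all states $(D,t)$ on level $\ell$ with $D\subset V$ and $z_a\in t(a)$ for an $a\in D\cap V_0$}
\State Compute $\mb M(D,t)$ by \eqref{eq:leaf} or \eqref{eq:up}
\EndFor
\EndFor
\State \Return $\mb T(z)$ from \eqref{eq:root}
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Low-rank structure of the result}\label{sec:rank}
In this section, there are two terminals $a$ and $b$, so that $\mb T$ is a matrix.

\begin{lemma}\label{lem:sum}
There are bases $\mb\Psi_\tau,\mb\Psi'_\tau$ on the levels $0,\dots,p+1$ with at most $Ck^\gamma$ columns and matrices $\mb R_\tau,\mb R'_\tau,\mb Z_{\tau\sigma}$ such that $\mb\Psi_{\hat\tau}|_\tau=\mb\Psi_\tau\mb R_\tau$, $\mb\Psi'_{\hat\tau}|_\tau=\mb\Psi'_\tau\mb R'_\tau$ and
\begin{equation}\label{eq:sum}
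\mb T=\sum_{\tau,\sigma}\mb\Psi_\tau\mb Z_{\tau\sigma}(\mb\Psi'_\sigma)^\intercal.
\end{equation}
The sum runs over the pairs on the levels $1,\dots,p+1$ whose parents have distance at most $\#V$. Each term is extended by zero outside $\tau\times\sigma$.
\end{lemma}
\begin{proof}
Consider a state $(D,t)$ with $a\in D\subset V\setminus\{b\}$. As $z_a$ runs through $t(a)$, the vectors $\mb M(D,t)$ form the rows of a matrix with at most $k^\gamma$ columns. Let $\mb\Psi_\tau$ collect these matrices for the at most $C$ states with $t(a)=\tau$. Define $\mb\Psi'_\tau$ by exchanging $a$ and $b$.

In each junction in \eqref{eq:up} for such a state, $a$ lies in an inner part $P_a$, and no other remaining part contains a terminal. The contribution of the junction is thus the image of $\mb M(P_a,t)$ under a linear map which does not depend on $z$. Summing these maps for each pair of states gives the blocks of the matrices $\mb R_\tau$. The matrices $\mb R'_\tau$ are obtained in the same way.

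Next, consider \eqref{eq:up} for $D=V$, where $\{o\}$ is the omitted part. If $a$ and $b$ lie in the same inner part, then this part is $V$, since its complement is connected and contains $o$. Each state $(V,t)$ on level $\ell+1$ gives exactly one such junction, with the contribution $\mb M(V,t)$.

In all other junctions, $a$ and $b$ lie in different inner parts $P_a$ and $P_b$. The contribution is a bilinear form in $\mb M(P_a,t)$ and $\mb M(P_b,t)$ whose coefficients do not depend on $z$. We add it to the corresponding block of $\mb Z_{t(a)t(b)}$. By \eqref{eq:one}, the distance of $\hat t(a)$ and $\hat t(b)$ is at most $\#V$.

There is no state $(V,t)$ on level $p+1$, because $\rim(V)=\{a,b\}$. Starting from \eqref{eq:root} and applying \eqref{eq:up} repeatedly, we therefore arrive at \eqref{eq:sum}.
\end{proof}

The blocks in \eqref{eq:sum} overlap and need not belong to $\B$. Condition \eqref{eq:q} takes us back to the original tree.

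\begin{theorem}\label{thm:rank}
The contraction of a network with two terminals and factors in $\HH^2(\B,k)$ belongs to $\HH^2(\B,Ck^\gamma)$.
\end{theorem}
\begin{proof}
Let $h=q\lceil\log_2\#V\rceil$. By \eqref{eq:q}, going up $q$ levels turns a distance of at most $2^j$, $j\geq1$, into one of at most $2^{j-1}$. A pair from \eqref{eq:sum} on a level greater than $\ell+h$ thus has near ancestors on level $\ell$.

For $\tau$ on level $\ell$, let $\widetilde{\mb\Psi}_\tau$ be the block diagonal matrix of the bases $\mb\Psi_\rho$ of the descendants $\rho$ of $\tau$ on level $\min\{\ell+h,p+1\}$. Define $\widetilde{\mb\Psi}'_\tau$ likewise. These bases have at most $Ck^\gamma$ columns. They are nested, with transfer matrices whose blocks are the $\mb R_\rho$, $\mb R'_\rho$, identities or zero.

Put $\mb Y_{\I\I}=\mb 0$ on level $0$ and, for all pairs with near parents,
\begin{equation}\label{eq:Y}
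\mb Y_{\tau\sigma}=\mb Z_{\tau\sigma}+\mb R_\tau\mb Y_{\hat\tau\hat\sigma}(\mb R'_\sigma)^\intercal.
\end{equation}
Let $\tau\not\sim\sigma$ lie on level $\ell$ and have near parents. On $\tau\times\sigma$, the terms of \eqref{eq:sum} on levels up to $\ell$ add up to $\mb\Psi_\tau\mb Y_{\tau\sigma}(\mb\Psi'_\sigma)^\intercal$. All other terms which meet this block lie inside it on levels up to $\ell+h$, and there are at most $C$ of them. At most $h$ transfer matrices on either side express each of these matrices in the bases $\widetilde{\mb\Psi}_\tau$ and $\widetilde{\mb\Psi}'_\sigma$. This yields the farfield blocks for $\ell\le p$ and the nearfield blocks for $\ell=p+1$.
\end{proof}

The exponent cannot be improved for any graph.

\begin{theorem}\label{thm:sharp}
Let $G$ have two terminals, and let $\tau\times\sigma$ be a farfield block with $\#\tau,\#\sigma\ge k^\gamma$. There are factors in $\HH^2(\B,k)$ for which $\mb T|_{\tau\times\sigma}$ has rank $k^\gamma$.
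\end{theorem}
\begin{proof}
Choose a cut $e_1,\dots,e_\gamma$ of $G$ with connected sides, oriented from the side of $a$ to that of $b$. Choose maps $\phi,\psi\colon\I\to\{1,\dots,k\}^\gamma$ which are surjective on $\tau$ and on $\sigma$, respectively. Let $\mb A_{e_r}(i,j)$ be $1$ if $\phi_r(i)=\psi_r(j)$ and $0$ otherwise. These matrices have global rank at most $k$. All other edges carry the identity, whose farfield vanishes, and all weights are $1$.

The identities force $x$ to be constant on each side of the cut. Hence, $\mb T(i,j)$ is $1$ if $\phi(i)=\psi(j)$ and $0$ otherwise. On $\tau\times\sigma$, this is the identity matrix of size $k^\gamma$ with repeated rows and columns.
\end{proof}

\section{Cost of the contraction}\label{sec:cost}
We first estimate the cost of a single junction and then sum over the tree. We use the following theorem of Lempel, Even and Cederbaum \cite{LEC67}. The vertices of a connected graph without a cut vertex can be ordered such that two prescribed adjacent vertices come first and last, and every other vertex has an earlier and a later neighbour. All initial and final segments of such an order are connected.

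\begin{lemma}\label{lem:junction}
Each term $\langle J\rangle_P$ in \eqref{eq:up} and \eqref{eq:down} can be computed in $Ck^{3\beta/2}$ operations. For two terminals, the contribution of a junction to $\mb R_\tau$, $\mb R'_\tau$ or $\mb Z_{\tau\sigma}$ can be computed in $Ck^{2\gamma+\beta/2}$ operations.
\end{lemma}
\begin{proof}
The parts of $J$ are shores, so contracting them gives a graph without a cut vertex. We order the parts as above, with the omitted part last. The union of any proper initial segment is then a shore.

We contract the tensors in this order. Let $F$ be the union of the parts treated so far and $F'$ the next part. Absorbing $F'$ takes $Ck^n$ operations, where $n$ is the number of real edges in $\partial F\cup\partial F'$. Each of these edges lies in exactly two of the bonds of $F$, $F'$ and $F\cup F'$. Hence,
\begin{equation}\label{eq:three}
2n=\#(\partial F\cap E)+\#(\partial F'\cap E)+\#(\partial(F\cup F')\cap E)\le3\beta.
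\end{equation}
The matrix on an edge is applied to the tensor of $F$ just before the edge is contracted, or at the end. This takes $Ck^{\beta+1}\le Ck^{3\beta/2}$ operations, as $\beta\ge2$.

For $\mb R_\tau$ and $\mb Z_{\tau\sigma}$, we begin with the part $P_a$, which is adjacent to the omitted part through the edge $ao$. We replace its tensor by each of the at most $k^\gamma$ unit tensors in turn. In the case of $\mb Z_{\tau\sigma}$, the last part is $\{o\}$, whose only neighbours are $P_a$ and $P_b$. Thus, $P_b$ is the last part but one, and we stop before absorbing it.

In both cases, all unions which occur contain $a$ but neither $b$ nor $o$. So \eqref{eq:three} improves to $2n\le2\gamma+\beta$, and the matrix on an edge costs $Ck^{\gamma+1}\le Ck^{\gamma+\beta/2}$ operations. The case of $\mb R'_\tau$ is symmetric.
\end{proof}

We can now state the main result. As is customary, a singular value decomposition of an $r\times s$ matrix is counted as $\mathcal{O}(rs\min\{r,s\})$ operations. It is needed only in the third assertion. The first two use only additions and multiplications.

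\begin{theorem}\label{thm:main}
Consider a network with factors in $\HH^2(\B,k)$, where the leaves of the cluster tree have at most $k$ elements. The following holds with a constant $C$ which depends only on $G$, $\Csp$ and $q$.
\begin{enumerate}
\item The setup in Algorithm~\ref{alg} takes $C\,\#\T\,k^{3\beta/2}$ operations and $C\,\#\T\,k^\beta$ units of storage. Afterwards, each entry of $\mb T$ takes $C(p+1)k^{3\beta/2}$ operations. The sum of all entries takes $C\,\#\T\,k^{3\beta/2}$ operations.
\item For two terminals, an exact representation of $\mb T$ in $\HH^2(\B,Ck^\gamma)$ is computed in
\[
C\,\#\T\,\big(k^{3\gamma}+k^{3\beta/2}\big)
\]
operations.
\item For two terminals and any $r$, a best approximation of $\mb T$ in $\HH(\B,r)$ with respect to the Frobenius norm is computed in another $C(p+1)Nk^{2\gamma}$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The algorithm is correct by \eqref{eq:root}, \eqref{eq:leaf} and Lemma~\ref{lem:rec}. Distances do not grow when we pass to parents. Hence, the first step of the setup uses only input data and matrices computed in this step. By \eqref{eq:one}, it provides all matrices $\mb S^e_{\tau\sigma}$ which occur in junctions. It takes $C\,\#\T\,k^3$ operations.

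There are at most $C\,\#\T$ states and junctions. An expansion has at most $k^\beta$ entries, formula \eqref{eq:leaf} costs $Ck^{\beta+1}$ operations, and Lemma~\ref{lem:junction} covers the junctions. This proves the bounds for the setup.

The function \textsc{Entry} visits at most $C$ states and junctions per level, since each of them involves the cluster of some $z_a$. All other inner expansions with a terminal vanish. To obtain the sum of all entries, we leave the weights of the terminals unchanged and evaluate \eqref{eq:leaf} and \eqref{eq:up} for all states.

(2) By Lemma~\ref{lem:junction}, the matrices $\mb R_\tau$, $\mb R'_\tau$ and $\mb Z_{\tau\sigma}$ cost $C\,\#\T\,k^{2\gamma+\beta/2}$ operations in total. This exponent is a convex combination of $3\gamma$ and $3\beta/2$. The rows of the bases on level $p+1$ are the summands in \eqref{eq:leaf}. The recursion \eqref{eq:Y} and the remaining steps in the proof of Theorem~\ref{thm:rank} consist of $C\,\#\T$ sums and products of matrices with at most $Ck^\gamma$ rows and columns.

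(3) We expand the nested bases from the leaves upwards, at a cost of $C\,\#\tau\,k^{2\gamma}$ for the cluster $\tau$. Each farfield block is then given in factorized form. Its singular value decomposition follows from two QR decompositions and one small singular value decomposition in $C(\#\tau+\#\sigma)k^{2\gamma}$ operations. The clusters of a level partition $\I$, which gives the stated total. The squared Frobenius norm is additive over the leaves of $\B$, and the rank constraints are independent of each other. It is thus optimal to keep the nearfield and the $r$ leading singular triplets of each farfield block.
\end{proof}

Lemma~\ref{lem:conv} and the estimate $\#\T\le(p+1)N$ carry the result over to $\HH$-matrices.

\begin{corollary}\label{cor:H}
For factors in $\HH(\B,k)$, Theorem~\ref{thm:main} holds with $k(p+1)$ in place of $k$. In particular, let there be two terminals, let $p=\mathcal{O}(\log N)$, and put $\mu=\max\{3\gamma,3\beta/2\}$. Then $\mb T$ is an $\HH$-matrix of rank $\mathcal{O}((k\log N)^\gamma)$, and a best approximation in $\HH(\B,r)$ is computed in $\mathcal{O}(k^\mu N\log^{\mu+1}N)$ operations.
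\end{corollary}

Theorem~\ref{thm:sharp} explains the presence of $\gamma$ in the cost. A large bond which does not separate the terminals has no effect on the rank exponent. We show next that it still has to be paid for.

We use the following consequence of the strong exponential time hypothesis (SETH), see \cite{Wil05} in combination with \cite{IPZ01}. There is an integer $c_0\ge1$ such that no word RAM algorithm decides in time $\mathcal{O}(N^{3/2})$ whether two lists of $N$ vectors in $\{0,1\}^d$, $d=c_0\lceil\log_2N\rceil$, contain an orthogonal pair with one vector from each list.

\begin{theorem}\label{thm:seth}
Assume SETH. There is an absolute constant $c>0$ with the following property. Let $G$ be any graph with two terminals and $\beta\ge1/c$. Then no word RAM algorithm computes the trace and the sum of the entries of $\mb T$ in time $\mathcal{O}(N^{5/4}k^{c\beta})$ for all $N$, $k$ and all factors in $\HH^2(\B,k)$. This holds already for balanced trees with $\Csp=2$ and $q=1$, and for input data in $\{0,1\}$.
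\end{theorem}
\begin{proof}
Put $c=1/(8c_0)$. Let $y_1,\dots,y_N$ and $y'_1,\dots,y'_N$ be the two lists. By repeating vectors, we may assume that $N$ is a power of two. Choose a shore $D\subset V$ with $\#\partial D=\beta$. Since $\beta>2$, we have $D\ne V$. Thus, $D$ contains at most one terminal, and $\partial D$ has at least $\beta-1\ge\beta/2$ real edges.

Distribute the $d$ coordinates among these edges, at most $\lceil2d/\beta\rceil$ to each, and orient the edges away from $D$. Let $\mb A_e(i,j)$ be $1$ if $y_i$ and $y'_j$ are orthogonal on the coordinates of $e$, and $0$ otherwise. Summing over the possible restrictions of $y_i$ to these coordinates writes $\mb A_e$ as a product of two matrices with entries in $\{0,1\}$ and inner dimension
\[
k=2^{\lceil2d/\beta\rceil}=\mathcal{O}(N^{2c_0/\beta})=\mathcal{O}(N^{1/4}).
\]
All other edges carry the identity, and all weights are $1$.

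We bisect $\I$ down to leaves of size $k$ and declare $\tau\times\sigma$ admissible if $\tau\ne\sigma$. The restrictions of the two factors serve as bases, with identities as transfer and coupling matrices. The whole input is written down in time $\mathcal{O}(Nkd)$.

If $D$ contains one terminal, the identities force $x$ to be constant on $D$ and on $V\setminus D$. The sum of the entries of $\mb T$ is then the number of orthogonal pairs. If $D$ contains no terminal, then $V\setminus D$ becomes connected when $a$ and $b$ are identified, and the trace of $\mb T$ is this number. Finally, $k^{c\beta}=\mathcal{O}(N^{1/4})$ for fixed $G$. An algorithm as in the statement would therefore detect an orthogonal pair in time $\mathcal{O}(N^{3/2})$.
\end{proof}

Both numbers are obtained from the representation in Theorem~\ref{thm:main}(2) within its cost, and $\mu\le3\beta$. Under SETH, a family of graphs with two terminals therefore admits almost linear cost with a common exponent of $k$ if and only if $\beta$ is bounded on the family.

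\section{Examples}\label{sec:ex}
In applications, the factors are only approximately hierarchical. We consider a family of trees with bounded $\Csp$, $q$ and leaf size, and with $p=\mathcal{O}(\log N)$. We call a family of matrices \emph{compressible} if its entries are bounded by a power of $N$ and if, for each $0<\eta<1$, we are given an $\HH$-matrix approximation with entrywise error at most $\eta$ and rank $\log^{\mathcal{O}(1)}(N/\eta)$. The existence of such approximations is the subject of \cite{Hac15} for asymptotically smooth kernels and of \cite{FMP15} for inverse finite element matrices. Here, compressibility is an assumption, and the cost of providing the approximations is not counted.

\begin{corollary}\label{cor:approx}
Consider a fixed graph with compressible factors and with weights bounded by a power of $N$. For $0<\varepsilon<1$, a representation of an array $\widetilde{\mb T}$ with $\|\mb T-\widetilde{\mb T}\|_F\le\varepsilon$ is computed in $N\log^{\mathcal{O}(1)}(N/\varepsilon)$ operations. Each entry then takes $\log^{\mathcal{O}(1)}(N/\varepsilon)$ operations. For two terminals, $\widetilde{\mb T}$ is obtained as an $\HH$-matrix of rank $\log^{\mathcal{O}(1)}(N/\varepsilon)$.
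\end{corollary}
\begin{proof}
Let $N^\alpha\geq1$ bound all entries and weights. Replacing the factors by their approximations changes each of the $N^{\#V}$ products $\pi_V(x)$ by at most $\#E\,\eta\,(2N^\alpha)^{\#E+\#V}$. The sum of these changes bounds the error. It thus suffices to take $\eta=\varepsilon N^{-\alpha'}$ with a fixed $\alpha'$ and to apply Corollary~\ref{cor:H}.
\end{proof}

In the following, $\mb g\in\R^\I$ is a centred Gaussian vector with covariance matrix $\mb\Gamma$. Exponentials and powers of $\mb g$ and $\mb\Gamma$ are taken entrywise.

\subsection{Example with a lognormal right-hand side}
Let $\mb K$ be a discrete solution operator and $\mb y=\mb Ke^{\mb g}$. The $m$-th moment of $\mb y$ is
\[
\mathbb{E}\big[\mb y(z_1)\cdots\mb y(z_m)\big]
=\sum_{x\in\I^m}\prod_{r=1}^m\mb K(z_r,x_r)e^{\mb\Gamma(x_r,x_r)/2}\prod_{r<s}e^{\mb\Gamma(x_r,x_s)}.
\]
This is a network on a complete graph with $m$ vertices, each joined to its own terminal. If $\mb K$ and $e^{\mb\Gamma}$ are compressible, Corollary~\ref{cor:approx} represents all $N^m$ entries at almost linear cost for each fixed $m$. Sparse tensor methods reach such a cost under assumptions on mixed smoothness, cf.~\cite{PS06}. Compressibility, in contrast, places no smoothness condition on the nearfield. For $m=2$, this is the advantage exploited in \cite{DHP15}.

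\subsection{Example with a lognormal coefficient}
Let $\mb D_1,\dots,\mb D_d\in\R^{\I\times\I}$ be difference matrices, and consider the reaction-diffusion problem
\[
\Big(\mb I+\sum_{\nu=1}^d\mb D_\nu^\intercal\diag(e^{\delta\mb g})\mb D_\nu\Big)\mb y(\delta)=\mb b.
\]
Let $\mb K$ be the inverse of the system matrix for $\delta=0$. The Taylor coefficients of $\mb y$ at $\delta=0$ are
\[
\mb y_0=\mb K\mb b,\qquad
\mb y_j=-\sum_{i=1}^j\frac1{i!}\sum_{\nu=1}^d\mb K\mb D_\nu^\intercal\diag(\mb g^i)\mb D_\nu\,\mb y_{j-i}.
\]
The inverse of the system matrix has norm at most one. Hence, each derivative of $\mb y$ grows at most exponentially in $\mb g$, locally uniformly in $\delta$, and we may differentiate under the expectation.

Each $\mb y_j$ is a linear combination of chains of matrices, with powers of $\mb g$ at some vertices. By Wick's formula, the expectation of a product of such chains is a sum over the pairings of the factors $\mb g$. Each pair adds an edge with the matrix $\mb\Gamma$, or a weight if both factors sit at the same vertex. The coefficient of $\delta^n$ in the $m$-th moment is thus a linear combination of tensor products of contractions. Their number and their graphs depend only on $n$, $m$ and $d$.

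If $\mb K$, $\mb\Gamma$ and the $\mb D_\nu$ are compressible and $\mb b$ is bounded by a power of $N$, Corollary~\ref{cor:approx} gives each fixed coefficient at almost linear cost. Graphs which are not series-parallel occur already for $m=2$. In $\mathbb{E}[\mb y_3\mb y_3^\intercal]$, pairing the three factors $\mb g$ of one chain with those of the other in reverse order produces a subdivision of the bridge \eqref{eq:bridge}.

\section{Conclusion}\label{sec:con}
Hierarchical matrices on a common tree with bounded sparsity and idempotency constants are closed under the contraction of every fixed network with two terminals. The contraction is exact and leads to the best approximation of the result, at almost linear cost for logarithmic depth and polylogarithmic ranks. The graph affects the exponent of the rank through its largest bonds, and it does not affect the exponent of $N$.

Several questions remain. The cost exponent is determined only up to a constant factor. For more than two terminals, we have given an exact representation but no truncation. We have not studied rounding errors or an implementation, for which the expansions would have to be compressed.

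\begin{thebibliography}{99}
\bibitem{TW3} \'E.~Bonnet, C.~Geniet, E.~J. Kim, S.~Thomass\'e, and R.~Watrigant. Twin-width III: max independent set, min dominating set, and coloring. In \emph{Proc.\ ICALP}, 2021.
\bibitem{TW5} \'E.~Bonnet, U.~Giocanti, P.~Ossona de Mendez, and S.~Thomass\'e. Twin-width V: linear minors, modular counting, and matrix multiplication. arXiv:2209.12023.
\bibitem{Boe10} S.~B\"orm. \emph{Efficient Numerical Methods for Non-local Operators}. EMS, Z\"urich, 2010.
\bibitem{Boe17} S.~B\"orm. Hierarchical matrix arithmetic with accumulated updates. arXiv:1703.09085.
\bibitem{Boe23} S.~B\"orm. Adaptive multiplication of rank-structured matrices in linear complexity. arXiv:2309.09061.
\bibitem{DHM18} J.~D\"olz, H.~Harbrecht, and M.~D. Multerer. On the best approximation of the hierarchical matrix product. arXiv:1805.08998.
\bibitem{DHP15} J.~D\"olz, H.~Harbrecht, and M.~Peters. $\HH$-matrix accelerated second moment analysis for potentials with rough correlation. \emph{J. Sci. Comput.}, 65, 2015.
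\bibitem{FMP15} M.~Faustmann, J.~M. Melenk, and D.~Praetorius. $\HH$-matrix approximability of the inverses of FEM matrices. \emph{Numer. Math.}, 131, 2015.
\bibitem{GN85} G.~Gallavotti and F.~Nicol\`o. Renormalization theory in four-dimensional scalar fields I. \emph{Comm. Math. Phys.}, 100, 1985.
\bibitem{GH03} L.~Grasedyck and W.~Hackbusch. Construction and arithmetics of $\HH$-matrices. \emph{Computing}, 70, 2003.
\bibitem{GR87} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73, 1987.
\bibitem{Hac99} W.~Hackbusch. A sparse matrix arithmetic based on $\HH$-matrices. Part I. \emph{Computing}, 62, 1999.
\bibitem{Hac15} W.~Hackbusch. \emph{Hierarchical Matrices: Algorithms and Analysis}. Springer, Heidelberg, 2015.
\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.
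\bibitem{LOG12} D.~Lee, A.~Ozakin, and A.~G. Gray. Multibody multipole methods. \emph{J. Comput. Phys.}, 231, 2012.
\bibitem{LEC67} A.~Lempel, S.~Even, and I.~Cederbaum. An algorithm for planarity testing of graphs. In \emph{Theory of Graphs (Rome, 1966)}. Gordon and Breach, New York, 1967.
\bibitem{Mar10} D.~Marx. Can you beat treewidth? \emph{Theory Comput.}, 6, 2010.
\bibitem{PS06} T.~von Petersdorff and C.~Schwab. Sparse finite element methods for operator equations with stochastic data. \emph{Appl. Math.}, 51, 2006.
\bibitem{Tor20} S.~Toru\'nczyk. Aggregate queries on sparse databases. arXiv:1912.12338.
\bibitem{Wil05} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 348, 2005.
\end{thebibliography}
\end{document}
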